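# Optimal Error Exponents for Best Arm Identification in the Presence of a Copycat

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player has $T$ pulls to find the best of $K$ arms of dimension $d$ in a stochastic linear bandit. A copycat watches the pulls but not the rewards. Cohen and Günlü showed that *coded arms*, namely sums of at most $d/2$ distinct arms, give an equivocation of $\log d-1$ with an $\Omega\big(\frac{T}{H\log^2 d}\big)$ error exponent, where $H$ is the hardness of the instance.

We show that the same class of coded arms gives *perfect secrecy* with the exponent $\frac{T\Delta_2^2}{16}\ge\frac{T}{8H}$ for every arm set, where $\Delta_2$ is the smallest gap. With sums of at most $s\le d/2$ arms the exponent is $\frac{sT\Delta_2^2}{8d}$. This is worst-case optimal among perfectly secure algorithms up to a factor $1-2/d$. We also determine, up to universal constants, the trade-off between the exponent, the number of arms in a sum, and any required equivocation from $0$ to $\log d$.

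## I. Introduction

An efficient best arm identification algorithm spends most of its budget on the arms that look promising. Its actions therefore disclose its conclusions. For instance, a seller who keeps testing two variants of a product tells her competitors which variants sell, even if her sales figures are confidential.

Cohen and Günlü [1] formalized this problem for linear bandits and proposed hiding the promising arms inside sums of arms. Their algorithm loses a factor of $\log d$ in the exponent relative to the un-secure algorithm of [2], and its security guarantee is partial. This leaves open how much accuracy secrecy costs, and how much coding it requires.

### A. Main Contributions

Call the number of arms in a sum its *weight*.

Our main result, Theorem 1, is an algorithm whose pulls do not depend on the unknown parameter. At the weight $d/2$ used in [1], its exponent is $T\Delta_2^2/16$. Depending on the instance, this exceeds the exponent of [1] by a factor of order between $\log^2d$ and $d\log^2 d$. A weight of order $d/\log^2 d$ already matches the exponent of [1]. Proposition 1 shows that the leading constant is asymptotically optimal at every weight.

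The proof rests on a geometric fact: the optimal design on the *differences* of any finite point set, scaled by half the dimension, lies in Edmonds' matching polytope. We draw a matching and sum one random endpoint of each edge.

Theorem 2 and Proposition 2 treat partial secrecy. If the player knows the copycat's prior, the optimal worst-case exponent at weight $s$ and equivocation $\log L$, $1\le L\le d$, is

$$\Theta\left(\frac{T}{H\left(1+\frac Ls\log\frac{2d}{L}\right)}\right).\tag{1}$$

If she may leak at most $\ell\le\log d-1$ bits under *every* prior, and $K=O(d)$, it is

$$\Theta\left(\frac{T}{H\left(1+\frac{d}{s(1+\ell)}\right)}\right).\tag{2}$$

### B. Related Work

The closest work is [1], from which we take the model and the idea of coded arms. We know of no later improvement of its bound. Without security or coding, [2] obtains the minimax exponent $\Theta\big(\frac{T}{H\log d}\big)$, which is the case $s=L=1$ of (1). Our second algorithm uses the halving structure of [2], [3]. Its converse perturbs one arm at a time, as in [4]. Designs aimed at differences of arms appear in [5].

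The benefit of measuring several objects together is the classical principle of weighing designs [6]. Hadamard designs are used in [7] for bandits with sum feedback, with unstructured arms and a separate noise term for each summand. Our design handles arbitrary linearly dependent arms under a weight limit, with the sharp constant.

Hiding a search among replicas is an idea from private sequential learning [8], [9], and our decoys adapt it. We measure leakage by guessing probabilities, as in [10]. Other security models for bandits have different goals. In [11] and [12] the learner conceals that she is exploring, [13] protects a distributed computation by secret sharing, and [14] protects the rewards by differential privacy.

## II. Problem Statement

Throughout, $\log$ is binary, $\ln$ is natural, and $[n]=\{1,\dots,n\}$.

### A. Best Arm Identification with Coded Arms

The arms $\mathcal A=\{a(1),\dots,a(K)\}$ are distinct and span $\mathbb R^d$, with $K>d\ge2$. Fix an integer $s\ge1$. At time $t\in[T]$ the learner, called Leah as in [1], chooses a nonempty $S_t\subseteq[K]$ with $|S_t|\le s$. She pulls $x_t=\sum_{i\in S_t}a(i)$ and receives

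$$X_t=\langle x_t,\theta\rangle+\eta_t,$$

where $\theta$ is unknown and the $\eta_t$ are independent standard Gaussians. As in [1], a coded pull has a single noise term. The algorithm of [1] has $s=d/2$, and $s=1$ is the uncoded problem. Leah may adapt to past rewards and use private randomness.

The best arm $i^*=\arg\max_i\langle a(i),\theta\rangle$ is assumed unique. Leah outputs $\hat i$, and $P_e=P(\hat i\ne i^*)$. The *error exponent* is the leading term of $-\ln P_e$ as $T\to\infty$. Let $\Delta_k$ be the gap between the largest and the $k$-th largest expected reward. The hardness parameter of [1], [2] is

$$H=H_{2,\mathrm{lin}}=\max_{2\le k\le d}\frac{k}{\Delta_k^2}.$$

We also set

$$\bar s=\min\{s,d/2\},\qquad D=\tfrac{d(d+1)}2+1,\qquad f(x)=x\ln\tfrac{ed}{x}.$$

### B. Main Estimation and Design Results

For a positive semidefinite $V$, define $\|v\|_{V^{-1}}^2=\sup_u\big(2\langle u,v\rangle-u^\top Vu\big)$. This equals $v^\top V^+v$ on the range of $V$, where $V^+$ is the pseudoinverse, and is infinite elsewhere. If $V\succeq cW$ with $c>0$, then $\|v\|^2_{V^{-1}}\le\|v\|^2_{W^{-1}}/c$.

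For a fixed sequence of pulls, let $V=\sum_tx_tx_t^\top$ and $\hat\theta=V^+\sum_tX_tx_t$. If $\|v\|^2_{V^{-1}}\le\tau<\infty$, then $\langle\hat\theta-\theta,v\rangle$ is a centered Gaussian of variance at most $\tau$. Hence, if $\langle\theta,v\rangle\ge\Delta>0$,

$$P\big(\langle\hat\theta,v\rangle\le0\big)\le e^{-\Delta^2/(2\tau)}.\tag{3}$$

We use two classical theorems.

**Kiefer–Wolfowitz [15].** Let finitely many vectors $v_e$ span a space of dimension $\rho\ge1$. There is a probability vector $\mu$, called a G-optimal design, such that $W=\sum_e\mu_ev_ev_e^\top$ satisfies $\|v_e\|^2_{W^{-1}}\le\rho$ for every $e$, with equality when $\mu_e>0$.

**Edmonds [16].** A nonnegative vector $z$ on the edges of a graph is a convex combination of indicator vectors of matchings if and only if

$$\sum_{e\ni i}z_e\le1\ \text{ for every vertex } i,\qquad \sum_{e\subseteq B}z_e\le\frac{|B|-1}2\ \text{ for every odd vertex set } B.\tag{4}$$

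## III. Secrecy in the Presence of a Copycat

The copycat, Chloe, knows the algorithm and sees $x_1,\dots,x_T$. Our positive results also hold if she sees the sets $S_t$.

**Definition 1.** An algorithm is *perfectly secure* if the law of its pulls is the same for all $\theta\in\mathbb R^d$. For a prior $\Pi$ on $\theta$, let $P_C$ be Chloe's largest probability of guessing $i^*$ from the pulls. The *equivocation* is $-\log P_C$. The *leakage* is $\log\big(P_C/\max_i\Pi(i^*=i)\big)$.

In [1], equivocation is the logarithm of the size of a list that contains the best arm with probability $1-\delta$, for an exponentially small $\delta$. Definition 1 controls such lists. Chloe can guess uniformly from her list, so equivocation $E$ forces any bound on its size to be at least $(1-\delta)2^E$.

Perfect secrecy gives the strongest such guarantee, and needs no prior. The arms that can be best are the $K_0\ge d$ vertices of the convex hull of $\mathcal A$. Suppose Chloe's list is correct with probability $1-\delta$ under every $\theta$. Its law does not depend on $\theta$, so it contains each vertex with probability at least $1-\delta$, and all of them with probability at least $1-K_0\delta$. The equivocation in the sense of [1] is thus $\log K_0\ge\log d$, the largest possible value.

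### A. Example: Orthonormal Arms

Let $\mathcal A^\circ=\{0,e_1,\dots,e_d\}$, and pull all vectors of $\{0,1\}^d$ equally often. Then $V=\frac T4(I+\mathbf 1\mathbf 1^\top)$, so $\|e_i-e_j\|^2_{V^{-1}}=8/T$. By (3), two unit vectors with gap $\Delta$ are ranked correctly with exponent $T\Delta^2/16$.

This weighing design reveals nothing, and its exponent does not deteriorate with $d$. There is no conflict with the lower bound of [2], which concerns uncoded pulls. For a general arm set, however, a uniformly random subset has about $K/2$ elements, and $K$ may be arbitrarily large. Section IV reaches the same constant with weight $d/2$.

### B. Lower Bounds with Coded Arms

The following bounds hold for all adaptive, randomized algorithms. Both assume $d\ge5$, and both are proved in the Appendix.

**Proposition 1.** For every $s$ there is an arm set with the following property. For every $T$, every $\Delta>0$ and every perfectly secure algorithm of weight $s$, some $\theta$ with $\Delta_2=\Delta$ has

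$$P_e\ge\tfrac12e^{-q-\sqrt{2q}},\qquad q=\frac{\bar s\,T\Delta^2}{8(d-2)}.$$

On $\mathcal A^\circ$, the same bound holds with $q=T\Delta^2/8$ for every algorithm of any weight, secure or not.

**Proposition 2.** Fix $H_0>0$. Consider an algorithm of weight $s$ on $\mathcal A^\circ$ that has $P_e\le e^{-\gamma}$ whenever $H\le H_0$, where $\gamma\ge4\ln(4d+4)$.

(a) There is a prior, depending only on $d$ and $H_0$, with the best arm uniform on $e_1,\dots,e_d$, under which equivocation at least $\log L$, $1\le L\le d$, implies

$$\gamma\le\frac{1032\,T}{H_0\,(1+f(L)/s)}.$$

(b) If the leakage is at most $\ell\le\log d-1$ under every prior, then

$$\gamma\le\frac{504\,T}{H_0\big(1+\frac d{s(1+\ell)}\big)}.$$

## IV. A Perfectly Secure Algorithm with an $\Omega(T/H)$ Error Exponent

**Theorem 1.** Take any arm set, any $s\ge1$ and any $T>D$. Run Algorithm 1 with $U=[K]$ and $m=T-D$, and output an arm maximizing $\langle a(i),\hat\theta\rangle$. This procedure is perfectly secure, makes at most $T$ pulls of weight at most $s$, and satisfies

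$$P_e\le\sum_{k=2}^K\exp\left(-\frac{\bar s\,(T-D)\Delta_k^2}{8d}\right).$$

In particular, for $s\ge d/2$,

$$P_e\le K\exp\left(-\frac{(T-D)\Delta_2^2}{16}\right)\le K\exp\left(-\frac{T-D}{8H}\right).$$

The term $D$ is negligible under the assumption $T\gg d^2$ of [1]. By Proposition 1, no perfectly secure algorithm improves the worst-case exponent by more than a factor $d/(d-2)$. For $s\ge d/2$, abandoning security altogether gains at most a factor of $2$.

For a pair $e=\{i,j\}$ with $i<j$, write $v_e=a(i)-a(j)$. We view such pairs as the edges of a complete graph.

> **Algorithm 1: Matching Design**
>
> **Input:** $U\subseteq[K]$ with $|U|\ge2$, and a real $m>0$.
>
> 1. Let $\rho$ be the dimension of the span of $\{v_e:e\subseteq U\}$, and let $\mu$ be a G-optimal design for these vectors. Set $\kappa=\min\{s,\rho/2\}$.
> 2. Find a distribution on matchings $\mathcal M$ of $U$ with $|\mathcal M|\le s$ and $P(e\in\mathcal M)=\kappa\mu_e$ for all $e$.
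> 3. Let $\nu$ be the law of the coded arm obtained by drawing $\mathcal M$ and summing one independent, uniform endpoint of each edge. If $\mathcal M$ is empty, use a fixed arm.
> 4. By Carathéodory's theorem, reduce the support of $\nu$ to at most $D$ points without changing $\mathbb E_\nu[xx^\top]$.
> 5. Pull each $x$ in the support $\lceil m\nu(x)\rceil$ times, in a fixed order.
>
> **Output:** the least squares estimate $\hat\theta$.

All choices follow fixed rules, so the pulls are a deterministic function of $U$ and $m$. Here and below, any budget left at the end is spent on a fixed arm and ignored.

The proof has three steps. The first two lemmas show that line 2 is always feasible, and the third bounds the estimation error.

**Lemma 1.** The vector $z=\frac\rho2\mu$ satisfies (4).

*Proof.* Choose coordinates on the span of the differences in which

$$\sum_ez_ev_ev_e^\top=I.\tag{5}$$

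In these coordinates, the Kiefer–Wolfowitz theorem says that $\|v_e\|^2\le2$ for all $e$, with equality when $z_e>0$.

Fix a vertex $i$. Let $j,k$ range over the vertices joined to $i$ by an edge with positive $z$, and put $y_j=a(j)-a(i)$. The vector $y_j-y_k$ is zero or is itself a difference of two arms. Therefore

$$\langle y_j,y_k\rangle=\tfrac12\big(2+2-\|y_j-y_k\|^2\big)\ge1.$$

Let $w=\sum_jz_{ij}$ and $u=\sum_jz_{ij}y_j$. The last inequality gives $\|u\|^2\ge w^2$. On the other hand, Cauchy–Schwarz and (5) give

$$\|u\|^4=\Big(\sum_jz_{ij}\langle y_j,u\rangle\Big)^2\le w\sum_jz_{ij}\langle y_j,u\rangle^2\le w\|u\|^2.$$

Hence $w^2\le\|u\|^2\le w$, and so $w\le1$.

Now fix a nonempty $B\subseteq U$. Let $P$ be the orthogonal projection onto the span of $\{v_e:e\subseteq B\}$, whose dimension is at most $|B|-1$. By (5),

$$2\sum_{e\subseteq B}z_e=\sum_{e\subseteq B}z_e\|Pv_e\|^2\le\sum_ez_e\|Pv_e\|^2=\operatorname{tr}P\le|B|-1.\qquad\blacksquare$$

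**Lemma 2.** The distribution required in line 2 exists.

*Proof.* Since $0\le\kappa\mu\le z$, the vector $\kappa\mu$ also satisfies (4). By Edmonds' theorem, some random matching has these edge probabilities. Among all such distributions, take one that minimizes $\mathbb E|\mathcal M|^2$.

Suppose its support contains matchings with $|\mathcal M_1|\ge|\mathcal M_2|+2$. Some component of their symmetric difference is a path with one more edge from $\mathcal M_1$ than from $\mathcal M_2$. Exchanging the edges of this path gives two matchings of sizes $|\mathcal M_1|-1$ and $|\mathcal M_2|+1$, with the same sum of indicator vectors. Moving a small, equal mass from the old pair to the new pair preserves the edge probabilities and lowers $\mathbb E|\mathcal M|^2$. This is a contradiction.

Thus the sizes in the support differ by at most one. Their mean is $\kappa$, so none exceeds $\lceil\kappa\rceil\le s$. $\blacksquare$

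**Lemma 3.** Algorithm 1 makes at most $m+D$ pulls, each of weight at most $s$. For all $e\subseteq U$,

$$\|v_e\|^2_{V^{-1}}\le\frac4m\max\Big\{2,\frac\rho s\Big\}.$$

*Proof.* Rounding adds at most $D$ pulls. The edges of a matching are disjoint, so each coded arm is a sum of at most $s$ distinct arms.

Given a nonempty $\mathcal M$, we can write $x=c_{\mathcal M}+\frac12\sum_{e\in\mathcal M}\varepsilon_ev_e$, where $c_{\mathcal M}$ is the sum of the edge midpoints and the $\varepsilon_e$ are independent uniform signs. Hence

$$\mathbb E[xx^\top\mid\mathcal M]\succeq\tfrac14\sum_{e\in\mathcal M}v_ev_e^\top.$$

This also holds trivially for the empty matching. Averaging gives $\mathbb E_\nu[xx^\top]\succeq\frac\kappa4W$, where $W=\sum_e\mu_ev_ev_e^\top$. Consequently $V\succeq\frac{m\kappa}4W$ and $\|v_e\|^2_{V^{-1}}\le\frac{4\rho}{m\kappa}$, which is the stated bound. $\blacksquare$

*Proof of Theorem 1.* The pulls are fixed before any reward is seen, so the procedure is perfectly secure. Lemma 3 gives the budget and the weight. Since $\rho\le d$, it also bounds the variance of every estimated difference by $\frac{4d}{\bar s(T-D)}$. Apply (3) to the difference between the best arm and each other arm, and take a union bound. The last inequality of the theorem uses $H\ge2/\Delta_2^2$. $\blacksquare$

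## V. A Partially Secure Algorithm with the Optimal Trade-off

When $s$ is much smaller than $d$, Leah can improve her exponent by accepting some leakage. She eliminates arms in rounds, and in each round she applies Algorithm 1 to a *cover*, that is, a superset of the surviving arms.

**Theorem 2.** Take any arm set and any $s\ge1$, and assume $T'=T-D\log d>0$. Algorithm 2 makes at most $T$ pulls of weight at most $s$ and, for every $\theta$, satisfies

$$P_e\le K\log d\cdot\exp\left(-\frac{T'}{32H\varphi}\right)$$

in each of the following settings.

(a) *Known prior.* Let $L\in[d]$, and let $\Pi$ be a prior under which $K'$ arms have positive probability of being best. With decoy covers, $\varphi=1+f(L)/s$, and the leakage under $\Pi$ is at most $\log\big(1+\frac{K'-1}L\big)$.

(b) *Unknown prior.* Let $0\le\ell\le\log K$ and $\lambda=\log(44K/d)$. With random covers, $\varphi=1+\frac{d}{s\max\{1,\ell/(4\lambda)\}}$, and the leakage under every prior is at most $\ell$.

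To obtain (1), let $i^*$ be uniform on $K'\ge d$ arms, and let $E\in[0,\log d]$ be the required equivocation. If $E\le\log d-1$, part (a) with $L=\lceil2^{E+1}\rceil$ gives $P_C\le\frac1L+\frac1{K'}\le2^{-E}$. Otherwise, use Theorem 1. In both cases the exponent is $\Omega\big(T/(H(1+f(2^E)/s))\big)$, which matches Proposition 2(a). For $K=O(d)$ we have $\lambda=O(1)$, so part (b) matches Proposition 2(b) and gives (2).

> **Algorithm 2: Covered Halving**
>
> **Input:** $g=2^R\le d/2$ with $R\ge0$ an integer, cover sizes $u_1,\dots,u_R$, and a cover rule.
>
> 1. Set $u_0=d$ and $A_0=U_0=[K]$. For $0\le r\le R$, set $k_r=g/2^r$ and $c_r=\frac8{k_r}\max\{2,u_r/s\}$. Let $C=\sum_rc_r$.
> 2. For $r=0,\dots,R$:
>    - If $r\ge1$, choose a cover $U_r\supseteq A_r$ with $|U_r|\le u_r$.
>    - Run Algorithm 1 on $U_r$ with $m_r=T'c_r/C$.
>    - Let $A_{r+1}$ consist of the $k_r$ arms of $A_r$ with the highest estimates in this round, breaking ties by index.
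>
> **Output:** the single arm of $A_{R+1}$.

The error analysis does not depend on the cover rule.

**Lemma 4.** Algorithm 2 makes at most $T$ pulls, and

$$P_e\le K\log d\cdot e^{-T'/(CH)},\qquad C\le32+\frac8s\sum_{r=0}^R\frac{u_r}{k_r}.$$

*Proof.* There are $R+1\le\log d$ rounds, so Lemma 3 bounds the number of pulls by $T'+D\log d=T$.

Condition on the past and on $U_r$. The pulls of round $r$ are then fixed, and the differences in $U_r$ span at most $u_r$ dimensions. By Lemma 3, each difference is estimated with variance at most $c_rk_r/(2m_r)$.

If the best arm is eliminated in round $r$, then $k_r$ other arms of $A_r$ have estimates at least as high. One of them has gap at least $\Delta_{k_r+1}$. Since $k_r+1\le d$, we have $\Delta_{k_r+1}^2\ge k_r/H$. By (3) and a union bound, elimination has probability at most $Ke^{-m_r/(c_rH)}=Ke^{-T'/(CH)}$. Summing over rounds gives the first claim. The second follows from $\sum_r1/k_r\le2$. $\blacksquare$

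### A. Decoy Covers: Proof of Theorem 2(a)

Let $g$ be the largest power of two not exceeding $\max\{1,d/(2L)\}$, and let $u_r=2Lk_r$ for $r\ge1$.

Leah draws a multiset of size $L-1$ from the $K'$ possible best arms, uniformly among all $\binom{K'+L-2}{L-1}$ such multisets. For each element $i$, counted with multiplicity, she draws an independent *decoy* parameter from $\Pi(\cdot\mid i^*=i)$.

Each decoy has its own surviving set. Leah updates it by the rule of Algorithm 2, using the actual pulls and rewards simulated from the decoy with fresh noise. The cover $U_r$ is the union of the $L$ surviving sets, one true and $L-1$ simulated. Each has size $2k_r$, so $|U_r|\le u_r$.

*Error.* We have $d/g\le4L$ and $R\le\log(d/L)$. Thus

$$\sum_r\frac{u_r}{k_r}=\frac dg+2LR\le4L+2L\log\frac dL\le4f(L),$$

and Lemma 4 gives $C\le32\varphi$.

*Leakage.* Let $Y$ be the multiset of the best arms of all $L$ parameters. Given $(i^*,Y)$, these parameters are independent, with the conditional laws indexed by $Y$. The rule that generates the pulls is symmetric in the $L$ runs. Hence the law of the pulls given $(i^*,Y)$ depends only on $Y$, and Chloe does no better than an observer of $Y$.

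There are $\binom{K'+L-1}L$ possible values of $Y$. Given $i^*$, each has probability at most $1/\binom{K'+L-2}{L-1}$. Therefore

$$P_C\le\sum_y\max_i\Pi(i^*=i)\,P(Y=y\mid i^*=i)\le\frac{K'+L-1}{L}\max_i\Pi(i^*=i).\qquad\blacksquare$$

### B. Random Covers: Proof of Theorem 2(b)

Let $g$ be the largest power of two not exceeding $\max\{1,\ell/(2\lambda)\}$, so that $g\ge\max\{1,\ell/(4\lambda)\}$. Since $\ell\le\log K\le\lambda\log d$, we also have

$$g\le\max\{1,\tfrac12\log d\}\le\min\{\sqrt d,\,d/2\}.$$

For $r\ge1$, let $u_r=\max\{2k_r,\lceil d/4^r\rceil\}\le d$. Draw $U_r$ uniformly among the supersets of $A_r$ of size $u_r$.

*Error.* We have $u_r\le2k_r+d/4^r$ for $r\ge1$, and $R\le g\le d/g$. Thus $\sum_ru_r/k_r\le2d/g+2R\le4d/g$, and Lemma 4 gives $C\le32\varphi$.

*Leakage.* If $g=1$, there is a single round and nothing leaks. Otherwise $2g\lambda\le\ell$. The pulls are a function of $(U_1,\dots,U_R)$, which takes at most $\prod_r\binom K{u_r}$ values. Under any $\theta$, each value has probability at most $\prod_r\binom{K-2k_r}{u_r-2k_r}^{-1}$. For $1\le n\le u\le K$,

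$$\binom Ku\Big/\binom{K-n}{u-n}=\binom Kn\Big/\binom un\le\Big(\frac{eK}u\Big)^n.$$

Bounding $P_C$ as in part (a), the leakage is at most

$$\sum_{r=1}^R2k_r\log\frac{eK}{u_r}\le\sum_{r\ge1}\frac{2g}{2^r}\Big(\log\frac{eK}d+2r\Big)=2g\log\frac{16eK}d\le2g\lambda\le\ell.\qquad\blacksquare$$

## VI. Conclusion

With the coded arms of [1], a learner can reveal nothing about the parameter and still attain the exponent $T\Delta_2^2/16$. In the worst case this is within a factor of two of what she could attain with no security constraint. At smaller weights, the cost of perfect secrecy is determined with its leading constant, and the cost of partial secrecy up to universal constants.

Our optimality statements are worst-case over arm sets and instances. For an unknown prior and $K\gg d$, Theorem 2(b) still applies, but we have not shown that its dependence on $K$ is optimal.

## Appendix

### A. Proof of Proposition 1

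Suppose $\theta_\pm=\theta_0\pm h$ have different best arms. Run the algorithm under $\theta_0$, and set

$$Z=\sum_t\langle h,x_t\rangle\eta_t,\qquad Q=\sum_t\langle h,x_t\rangle^2.$$

The likelihood ratio of $\theta_\pm$ to $\theta_0$ is $e^{\pm Z-Q/2}$, and $\mathbb E_0Z^2=\mathbb E_0Q$. Every output is wrong for at least one sign. By Jensen's inequality,

$$P_e(\theta_+)+P_e(\theta_-)\ge\mathbb E_0\,e^{-|Z|-Q/2}\ge\exp\Big(-\sqrt{\mathbb E_0Q}-\tfrac12\mathbb E_0Q\Big).$$

It therefore suffices to find such a pair with $\Delta_2=\Delta$ and $\mathbb E_0Q\le2q$. Under perfect secrecy, expectations of functions of the pulls do not depend on $\theta$. So we may choose $h$ first and $\theta_0$ afterwards.

*Case $s\le d/2$.* Let $b_1,\dots,b_{d-2}$ be distinct unit vectors in $\mathbb R^2$. Take the $2(d-2)>d$ arms $(\pm e_j,b_j)\in\mathbb R^{d-2}\times\mathbb R^2$, which span $\mathbb R^d$. The first $d-2$ coordinates of a coded arm lie in $\{0,\pm1\}$, and at most $s$ of them are nonzero. Hence some $j\le d-2$ has $\mathbb E\sum_tx_{t,j}^2\le\frac{sT}{d-2}$.

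Put $h=(\frac\Delta2e_j,0)$ and $\theta_0=(0,Mb_j)$. For large $M$, the two best arms under $\theta_\pm$ are $(\pm e_j,b_j)$, in opposite orders and with gap $\Delta$. Moreover, $\mathbb E_0Q\le\frac{sT\Delta^2}{4(d-2)}=2q$.

*Case $s>d/2$.* Take $\mathcal A^\circ$. Every coded arm is a vector $x\in\{0,1\}^d$, so $\sum_{i<j}(x_i-x_j)^2\le d^2/4$. Hence some pair has $\mathbb E\sum_t(x_{t,i}-x_{t,j})^2\le\frac{Td}{2(d-1)}$.

Put $h=\frac\Delta2(e_i-e_j)$ and $\theta_0=M(e_i+e_j)$ with $M$ large. The two best arms are $e_i$ and $e_j$, with gap $\Delta$, and $\mathbb E_0Q\le\frac{dT\Delta^2}{8(d-1)}\le2q$.

Without secrecy, the last construction with any fixed pair gives $Q\le T\Delta^2/4$. This proves the final assertion. $\blacksquare$

### B. Proof of Proposition 2

On $\mathcal A^\circ$, identify the arm $e_j$ with its index $j$. Chloe sees the counts $N_j=\sum_tx_{t,j}$, which satisfy $N_j\le T$ and $\sum_jN_j\le sT$.

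For a permutation $\sigma$ of $[d]$, define $\theta^\sigma$ by

$$\theta^\sigma_{\sigma(k)}=M-6\sqrt{k/H_0},\qquad M=7\sqrt{d/H_0}.$$

Let $\beta=\gamma H_0/72$. Say that the pulls *fit* $\sigma$ if $N_{\sigma(k)}\ge\beta/k$ for all $k\in[d]$. The first lemma shows that an accurate algorithm must leave this trace of the ranking.

**Lemma 5.** Under $\theta^\sigma$, the pulls fit $\sigma$ with probability at least $3/4$.

*Proof.* For each $k$, form $\theta'$ from $\theta=\theta^\sigma$ by changing coordinate $\sigma(k)$ only. For $k\ge2$, raise it to $M$. For $k=1$, lower it to $M-6\sqrt{3/H_0}$. In both cases $\sigma(1)$ is no longer best, and the change $\xi$ satisfies $\xi^2\le36k/H_0$.

All coordinates are positive, so the zero arm has rank $d+1$ and does not affect $H$. In units of $H_0^{-1/2}$, the gaps for $2\le j\le d$ are as follows.

- Under $\theta$, $\Delta_j=6(\sqrt j-1)$.
- Under $\theta'$ with $k\ge2$, $\Delta_j\ge6\sqrt{j-1}$.
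- Under $\theta'$ with $k=1$, $\Delta_j=6\big(\sqrt{\max\{j,3\}}-\sqrt2\big)$.

Each is at least $\sqrt j$, so all these instances have $H\le H_0$.

Let $F_k=\{\hat i=\sigma(1),\ N_{\sigma(k)}<\beta/k\}$. Then $P_{\theta'}(F_k)\le e^{-\gamma}$. Let $\Lambda$ be the likelihood ratio of $\theta$ to $\theta'$. The variable $\Lambda^2e^{-\xi^2N_{\sigma(k)}}$ is the likelihood ratio of $2\theta-\theta'$ to $\theta'$, so it has mean one under $\theta'$. On $F_k$ we have $\xi^2N_{\sigma(k)}\le\gamma/2$. By Cauchy–Schwarz,

$$P_\theta(F_k)^2\le P_{\theta'}(F_k)\,\mathbb E_{\theta'}[\Lambda^2\mathbf 1_{F_k}]\le e^{-\gamma/2}.$$

The pulls thus fail to fit $\sigma$ with probability at most $e^{-\gamma}+de^{-\gamma/4}\le1/4$. $\blacksquare$

In particular $\beta\le T$, that is,

$$\gamma\le72\,T/H_0.\tag{6}$$

For the rest of the proof, let $\sigma_1,\dots,\sigma_d$ be independent, with $\sigma_i$ uniform among the permutations satisfying $\sigma_i(1)=i$. For a fixed set $B\ni i$,

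$$P\big(\sigma_i([k])\subseteq B\big)\le(|B|/d)^{k-1}.\tag{7}$$

The next lemma follows from the standard union bound for random expanders.

**Lemma 6.** With positive probability, $\big|\bigcup_{i\in I}\sigma_i([k])\big|\ge|I|k/5$ for all $I\subseteq[d]$ and $k\in[d]$ with $|I|k\le d$.

*Proof.* The union contains $I$, so a violation requires $I\neq\emptyset$ and $k>5$. Then $b=\lfloor|I|k/5\rfloor$ lies in $[|I|,d/5]$, and the union is contained in some set $B\supseteq I$ of size $b$.

For a given $b$, there are at most $(ed/b)^b$ choices of $B$, then $2^b$ choices of $I$, and then $5$ choices of $k$. Since $|I|(k-1)\ge4b$, inequality (7) bounds the probability for each choice by $(b/d)^{4b}$. The total is at most

$$5\sum_{1\le b\le d/5}\big(2e(b/d)^3\big)^b\le5\sum_{b\ge1}(2e/125)^b<1.\qquad\blacksquare$$

*Proof of (a).* Fix permutations as in Lemma 6, and let the prior be uniform on $\theta^{\sigma_1},\dots,\theta^{\sigma_d}$. Chloe guesses uniformly from $I=\{i:\text{the pulls fit }\sigma_i\}$, or arbitrarily if $I$ is empty. Let $n$ be the largest possible size of $I$. Lemma 5 gives $P_C\ge\frac3{4n}$, so $n\ge3L/4$.

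Take a pull sequence with $|I|=n$, and let $r_j=\min_{i\in I}\sigma_i^{-1}(j)$. Then $N_j\ge\beta/r_j$. Let $p=\lfloor d/n\rfloor$ and $w_k=|\{j:r_j\le k\}|$. By Lemma 6, $w_k\ge nk/5$ for $k\le p$. Summation by parts gives

$$\frac{sT}\beta\ge\sum_{k=1}^p\frac{w_k-w_{k-1}}k=\frac{w_p}p+\sum_{k=1}^{p-1}\frac{w_k}{k(k+1)}\ge\frac n5\sum_{k=1}^p\frac1k\ge\frac{f(n)}{10}.$$

The last step uses $\sum_{k\le p}1/k\ge\max\{1,\ln(d/n)\}$.

The function $f$ increases on $(0,d]$, so $f(n)\ge f(3L/4)\ge\frac34f(L)$. Hence $\gamma f(L)/s\le960\,T/H_0$. Adding (6) proves (a). $\blacksquare$

*Proof of (b).* Let $k=\lfloor\beta d/(2sT)\rfloor$, which is at most $d/2$. We claim that $k\le\ell+2$, and may assume $k\ge1$.

The set $B=\{j:N_j\ge\beta/k\}$ has at most $sTk/\beta\le d/2$ elements. Draw the permutations at random as above, draw $i^*$ uniformly from $[d]$, and set $\theta=\theta^{\sigma_{i^*}}$. Chloe knows the permutations and guesses uniformly from $I=\{i:\sigma_i([k])\subseteq B\}$. By Lemma 5, $i^*\in I$ with probability at least $3/4$.

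The algorithm does not depend on the prior. Therefore, given $i^*$, $\sigma_{i^*}$ and the pulls, the other permutations keep their original laws. By (7), the conditional mean of $|I\setminus\{i^*\}|$ is at most $|B|2^{-(k-1)}\le d2^{-k}$. By Jensen's inequality, Chloe succeeds with probability at least $\frac{3/4}{1+d2^{-k}}$.

Some realization of the permutations attains this bound. It defines a prior with $i^*$ uniform on $[d]$, so the leakage constraint gives

$$\frac34\le\frac{2^\ell}d\big(1+d2^{-k}\big)\le\frac12+2^{\ell-k}.$$

This proves the claim. Consequently $\frac{\beta d}{2sT}\le\ell+3\le3(1+\ell)$, that is, $\frac{\gamma d}{s(1+\ell)}\le\frac{432\,T}{H_0}$. Adding (6) proves (b). $\blacksquare$
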